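\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ut}{\underline\tau}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sequence-based Average Dwell Time: Hidden Convexity and Optimal Quadratic Certificates in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequence-based average dwell time theorem of Zheng, Zhang, Zhang and Su uses one Lyapunov function per mode, with decay rates and jump gains given in advance. This note extends that theorem and determines how to choose its constants. The extended criterion lets functions and rates depend on the switching sequence, which can lower the certified dwell times by an arbitrarily large factor. We prove that the feasible rates and logarithmic gains form a convex set, even for linear systems with Lyapunov functions required to be quadratic. The associated bilinear dwell time minimization therefore has no non-global local minimum. For continuous-time linear systems with rational data, a quadratic certificate whose decay rate is within $\eps$ of the best one is computed in time polynomial in the input length and $\log(1/\eps)$, with no restriction on the dimension, the number of modes or the conditioning. If the subsystems have no common invariant subspace, the same algorithm applied to a lift of degree $d$ gives the true worst-case decay rate up to an explicit error $O(1/d)$.
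\end{abstract}

\section{Introduction}

Switching among stable subsystems can destroy stability, and a basic question is how slow the switching must be to prevent this. The dwell time of \cite{morse} was relaxed to the average dwell time (ADT) in \cite{hm}, and then to the mode-dependent average dwell time (MDADT) in \cite{zhao}. Transition-dependent gains and the cycles of the switching graph were exploited in \cite{kar,kc}. In 2018, Zheng \emph{et al.} \cite{zheng} assigned an average dwell time to each ordered pair of modes. Their sequence-based average subsequence dwell time (SBASDT) measures the visit after a transition, and their sequence-based average preceding dwell time (SBAPDT) measures the visit before it. Their main theorem gives the threshold $\ln\mu_{p|q}/\lambda_p$, where $\lambda_p$ is the decay rate of a Lyapunov function and $\mu_{p|q}$ is its gain at a switch.

With $s$ modes, that theorem asks for $s^2$ constants and gives no way to choose them. Later work has not settled this choice even for the ordinary ADT. Liu, Mart\'inez and Cort\'es \cite{lmc} formulated it as a nonconvex problem with bilinear matrix inequalities and obtained monotonically improving bounds by sequential convex programming. Hafstein and Tanwani \cite{ht} handled the nonconvexity by trying different fixed values of a single gain $\mu$. A grid of this kind grows exponentially when each mode has its own constants. Della Rossa and Tanwani \cite{drt} showed that multiple Lyapunov functions are necessary for a jump-dependent notion of stability, which is an existence result. To our knowledge, no polynomial-time method with a global guarantee has been given for the mode-dependent or sequence-based problem.

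This note makes four contributions.
1) We give one criterion for nonlinear systems that contains both continuous-time theorems of \cite{zheng}, read with strict inequalities (Theorem~\ref{t1}). It can improve the SBASDT thresholds by an unbounded factor, whichever Lyapunov functions are used in \cite{zheng}.
2) We show that the feasible constants $(\lambda,\ln\mu)$ form a convex set, and that this remains true within the class of quadratic functions (Theorem~\ref{t2}).
3) Our main result, Theorem~\ref{t3}, removes the given constants altogether. For continuous-time linear systems with rational data, it optimizes all constants and all quadratic functions jointly, globally and in polynomial time.
4) For irreducible linear systems, we bound the remaining conservativeness and show that lifting makes it tend to zero (Theorem~\ref{t4}).

Section II collects definitions and known lemmas, Section III contains the results, and Section IV gives the example with unbounded improvement.

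\textit{Notation:} The set of modes is $\mathcal S=\{1,\dots,s\}$, $s\ge2$, and $p|q$ denotes a switch from $q$ to $p\ne q$. Switching signals are right-continuous, with finitely many switches in each bounded interval. Inequalities between symmetric matrices are in the semidefinite order, and those between vectors are componentwise. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The closed ball with center $y$ and radius $r$ is $B(y,r)$, and $\mathbf 1$ is the vector of ones. Running times count bit operations.

\section{PRELIMINARIES}

We consider the system
\begin{equation}\label{nl}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad x(t)\in\R^n,
\end{equation}
with locally Lipschitz $f_p$ and $f_p(0)=0$, and its linear case
\begin{equation}\label{lin}
\dot x(t)=A_{\sigma(t)}x(t).
\end{equation}
The system is globally uniformly asymptotically stable (GUAS) over a set of signals if one function $\beta\in\mathcal{KL}$ gives $\|x(t)\|\le\beta(\|x(0)\|,t)$ for all of them.

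\begin{defn}\cite{zheng}\label{d1}
On an interval $(t_1,t_2]$, let $N_{p|q}$ count the switches $p|q$. Let $T^+_{p|q}$ be the time spent in visits that begin with $p|q$, and $T^-_{p|q}$ the time spent in visits that end with $p|q$. A signal has SBASDT $\tau^+_{p|q}>0$ (upper signs), or SBAPDT $\tau^-_{p|q}>0$ (lower signs), with chatter bound $N_0$ if
\begin{equation}\label{sb}
N_{p|q}\le N_0+T^\pm_{p|q}/\tau^\pm_{p|q}
\end{equation}
for all $p\neq q$ and all intervals.
\end{defn}

Counting on $[t_1,t_2)$, as in \cite{zheng}, changes $N_0$ by at most one.

\begin{lem}\cite[Theorems 1 and 3]{zheng}\label{l1}
Let $\lambda_p>0$ and $\mu_{p|q}>1$ be given. Suppose that $\mathcal C^1$ functions $V_p$, bounded above and below by $\mathcal K_\infty$ functions of $\|x\|$, satisfy
\[
\nabla V_p\cdot f_p\le-\lambda_pV_p,\qquad V_p\le\mu_{p|q}V_q .
\]
Then, for each chatter bound, (\ref{nl}) is GUAS under SBASDT $\tau^+_{p|q}>\ln\mu_{p|q}/\lambda_p$, and also under SBAPDT $\tau^-_{p|q}>\ln\mu_{p|q}/\lambda_q$.
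\end{lem}

\begin{rmk}
Equality is allowed in \cite{zheng}, but it has to be excluded. Let $P_1=\diag(e,1)$, $P_2=\diag(1,e)$ and $A_p=-\frac12I+\frac\pi2P_p^{-1/2}\Omega P_p^{1/2}$, where $\Omega$ is the rotation by $\pi/2$. The functions $x^TP_px$ have $\lambda_p=1$ and $\mu_{p|q}=e$. Switching at every integer time maps $(1,0)$ to $\pm(0,1)$ and then to $\pm(1,0)$, so this solution does not converge.
\end{rmk}

Two further known results will be needed.

\begin{lem}\cite{ka}\label{l2}
For $P,Q>0$ and $\theta\in(0,1)$, let
\[
P\#_\theta Q=P^{1/2}(P^{-1/2}QP^{-1/2})^\theta P^{1/2},
\]
extended to semidefinite matrices by decreasing limits. This geometric mean is monotone in both arguments. For $a,b>0$ and any square matrix $M$,
\begin{align*}
(aP)\#_\theta(bQ)&=a^{1-\theta}b^\theta\,(P\#_\theta Q),\\
M^T(P\#_\theta Q)M&\le(M^TPM)\#_\theta(M^TQM).
\end{align*}
\end{lem}

\begin{lem}\cite[Section 4.3]{gls}\label{l3}
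Let $K$ be a compact convex set with $B(y_0,r_1)\subseteq K\subseteq B(y_0,r_2)$, where $y_0$ and $r_1,r_2>0$ are rational and known. Suppose that an oracle, given rational $y$ and $\zeta>0$, correctly asserts either that $\operatorname{dist}(y,K)\le\zeta$ or that $B(y,\zeta)\not\subseteq K$. Then a rational point of $K$ that maximizes a given rational linear function to within $\eps$ can be found in oracle time polynomial in the length of these data and $\log(1/\eps)$.
\end{lem}

The algorithm in \cite{gls} returns a point within a prescribed distance $\eps'$ of $K$. Moving it the fraction $\eps'/r_1$ of the way to $y_0$ puts it in $K$, which gives the form above.

\section{MAIN RESULTS}

We first state the stability criterion. The next two subsections prove convexity and construct the algorithm, and the last one compares the result with the true decay rate.

\subsection{A Criterion with Sequence-dependent Lyapunov Functions}

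As in the path-complete and multinorm methods \cite{ajpr,pedj}, we attach Lyapunov functions to the nodes of a graph.

\begin{defn}\label{d2}
A \emph{scheme} consists of a finite directed graph $(\W,\E)$ with $\E\neq\emptyset$ and no self-loops, a label $p(w)\in\mathcal S$ for each node, and $J$ constraints. Constraint $j$ has a nonempty node set $\W_j$ and a charge $\tau_{ja}\ge0$ on each arc $a$. We require $\sum_j\tau_{ja}>0$ for every arc.

A \emph{run} is a switching signal $\omega$ with values in $\W$ that jumps along arcs. On $(t_1,t_2]$, let $T_w$ be its time at node $w$ and $N_a$ its number of jumps along $a$. Its \emph{balances} are
\[
D_j(t_1,t_2)=\sum_{w\in\W_j}T_w-\sum_{a\in\E}\tau_{ja}N_a .
\]
For $c\ge0$, let $\Sigma(c)$ be the set of signals $\sigma(t)=p(\omega(t))$ given by runs with $D_j\ge-c$ for all $j$ and all intervals.
\end{defn}

The following schemes describe the usual classes. Charges that are not mentioned are zero.
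\begin{itemize}
\item[(S)] The nodes are the pairs $(q,p)$, $q\ne p$, labeled $p$, and the arcs are $(r,q)\to(q,p)$. Constraint $p|q$ has node set $\{(q,p)\}$. It charges $\tau^+_{p|q}$ on the arcs along which the label changes from $q$ to $p$.
\item[(P)] This is the same, with $(q,p)$ labeled $q$ and charges $\tau^-_{p|q}$.
\item[(SP)] The nodes are the triples $(q,p,r)$, $q\ne p\ne r$, labeled $p$, and the arcs are $(q,p,r)\to(p,r,r')$. Each switch $p|q$ is charged $\tau^+_{p|q}$ by a constraint with node set $\{(q,p,\cdot)\}$, and $\tau^-_{p|q}$ by one with node set $\{(\cdot,q,p)\}$.
\item[(M)] The nodes are the modes. Constraint $p$ has node set $\{p\}$ and charges $\tau^+_{p|q}$ on each arc $q\to p$.
\end{itemize}
All four graphs are strongly connected and have size polynomial in $s$. Schemes (S), (P) and (SP) describe SBASDT, SBAPDT and their conjunction. Indeed, give the first visit an arbitrary predecessor, and the last visit, if there is one, an arbitrary successor. Then (\ref{sb}) implies $\sigma\in\Sigma(N_0\max\tau^\pm_{p|q})$. Conversely, removing these visits from an interval shows that signals in $\Sigma(c)$ satisfy (\ref{sb}) with $N_0=1+c/\min\tau^\pm_{p|q}$.

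Scheme (M) retains only the sums over $q$ of the balances of (S). It is the MDADT when $\tau^+_{p|q}$ does not depend on $q$. The same graph with one constraint, containing all nodes and charging all arcs equally, gives the ADT.

For $\eta\in\R^J$ with $\eta\ge0$, and $\gamma\in\R$, put
\begin{equation}\label{par}
\lambda_w=\gamma+\sum_{j:\,w\in\W_j}\eta_j,\qquad m_a=\sum_{j}\eta_j\tau_{ja}.
\end{equation}

\begin{thm}(Nonlinear Criterion)\label{t1}
Suppose that there are continuous functions $V_w$, of class $\mathcal C^1$ off the origin, and $k_1,k_2\in\mathcal K_\infty$ such that, for all $x\ne0$, all nodes $w$ and all arcs $a:w\to v$,
\begin{gather}
k_1(\|x\|)\le V_w(x)\le k_2(\|x\|),\label{v1}\\
\nabla V_w(x)\cdot f_{p(w)}(x)\le-\lambda_wV_w(x),\label{v2}\\
V_v(x)\le e^{m_a}V_w(x),\label{v3}
\end{gather}
with $(\lambda,m)$ given by (\ref{par}). Then, for $\sigma\in\Sigma(c)$, the solutions of (\ref{nl}) satisfy
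\begin{equation}\label{est}
k_1(\|x(t)\|)\le e^{c\sum_j\eta_j-\gamma t}\,k_2(\|x(0)\|).
\end{equation}
If $\gamma>0$, the system is GUAS over each $\Sigma(c)$.
\end{thm}
\begin{IEEEproof}
Let $\omega$ be a run for $\sigma$ as in Definition~\ref{d2}. Using (\ref{v2}) between jumps and (\ref{v3}) at jumps, we get $V_{\omega(t)}(x(t))\le e^{\Gamma}V_{\omega(0)}(x(0))$, where
\[
\Gamma=\sum_am_aN_a-\sum_w\lambda_wT_w=-\gamma t-\sum_j\eta_jD_j(0,t).
\]
Since $D_j\ge-c$, (\ref{est}) holds as long as the solution exists. This bound also excludes finite escape.
\end{IEEEproof}

\begin{rmk}
Lemma~\ref{l1} is the case of (S) with $V_{(q,p)}=V_p$, $\eta_{p|q}=\lambda_p-\gamma$ and small $\gamma>0$, and the case of (P) with $V_{(q,p)}=V_q$ and $\eta_{p|q}=\lambda_q-\gamma$. Its SBASDT hypothesis even gives Theorem~\ref{t1} for (M). Thus Lemma~\ref{l1} cannot use the way in which the time in a mode is divided among its predecessors. Section IV exploits this.
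\end{rmk}

\subsection{Convexity of the Feasible Constants}

For the system (\ref{lin}), write $A_w=A_{p(w)}$. With $V_w=x^TP_wx$ and $P_w>0$, conditions (\ref{v2}) and (\ref{v3}) become
\begin{equation}\label{lmi}
A_w^TP_w+P_wA_w\le-\lambda_wP_w,\qquad P_v\le e^{m_a}P_w .
\end{equation}
These inequalities contain products of the unknown constants and the unknown matrices. Eliminating the matrices nevertheless leaves a convex set.

\begin{thm}(Convexity)\label{t2}
Regard $(\lambda,m)\in\R^\W\times\R^\E$ as free variables.

(i) For the system (\ref{nl}), the set of $(\lambda,m)$ for which (\ref{v1})--(\ref{v3}) can be satisfied is convex.

(ii) For the system (\ref{lin}), the set of $(\lambda,m)$ for which (\ref{lmi}) has a solution $P_w>0$ is convex. More precisely, if $(P^i,\lambda^i,m^i)$, $i=0,1$, satisfy (\ref{lmi}) and $0<\theta<1$, then so do
\begin{equation}\label{path}
\begin{gathered}
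P_w=P^0_w\#_\theta P^1_w,\\
(\lambda,m)=(1-\theta)(\lambda^0,m^0)+\theta(\lambda^1,m^1).
\end{gathered}
\end{equation}
\end{thm}
\begin{IEEEproof}
(i) Off the origin, (\ref{v2}) and (\ref{v3}) are linear in $(\ln V,\lambda,m)$. Hence $V_w=(V_w^0)^{1-\theta}(V_w^1)^\theta$ satisfies them with the averaged constants. The same means of the bounds in (\ref{v1}) are of class $\mathcal K_\infty$.

(ii) The function used in (i) is not quadratic, so we argue with the flow. The first inequality in (\ref{lmi}) is equivalent to
\[
M^TP_wM\le e^{-\lambda_wt}P_w\quad\text{for all }M=e^{tA_w},\ t\ge0 .
\]
For such $M$, Lemma~\ref{l2} gives
\begin{align*}
M^T(P^0_w\#_\theta P^1_w)M&\le(M^TP_w^0M)\#_\theta(M^TP^1_wM)\\
&\le(e^{-\lambda^0_wt}P^0_w)\#_\theta(e^{-\lambda^1_wt}P^1_w)\\
&=e^{-\lambda_wt}(P^0_w\#_\theta P^1_w).
\end{align*}
Similarly, $P_v\le(e^{m_a^0}P_w^0)\#_\theta(e^{m_a^1}P_w^1)=e^{m_a}P_w$.
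\end{IEEEproof}

\begin{cor}\label{c1}
Fix weights $\tau^+_{p|q}>0$. Consider minimizing
\begin{equation}\label{obj}
h=\max_{p\ne q}\frac{\ln\mu_{p|q}}{\lambda_p\,\tau^+_{p|q}}
\end{equation}
over $P_p>0$, $\lambda_p>0$ and $\mu_{p|q}\ge1$, subject to $A_p^TP_p+P_pA_p\le-\lambda_pP_p$ and $P_p\le\mu_{p|q}P_q$. Every local minimizer is a global minimizer. The same holds if only some transitions are permitted, and if the $\lambda_p$ and the $\mu_{p|q}$ must take common values $\lambda$ and $\mu$, as in the ADT problem of \cite{lmc}.
\end{cor}
\begin{IEEEproof}
Let two feasible points have values $h_0>h_1$. The curve (\ref{path}), with $m=\ln\mu$, is feasible and tends to the first point as $\theta\to0$. For every $\theta\in(0,1)$ and every transition,
\[
\ln\mu_{p|q}/\tau^+_{p|q}\le(1-\theta)h_0\lambda^0_p+\theta h_1\lambda_p^1<h_0\lambda_p .
\]
So the first point is not a local minimizer.
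\end{IEEEproof}

\begin{rmk}
Geodesic averaging of inner products is a known tool for Lyapunov exponents \cite{bochi,kawan}. The point here is that it gives ordinary convexity of the dwell time constants, to which Lemma~\ref{l3} applies.
\end{rmk}

\begin{rmk}(Discrete-time Situation)
For $x(k+1)=f_{\sigma(k)}(x(k))$, let runs jump at integers and replace (\ref{v2}) by $V_w(f_{p(w)}(x))\le e^{-\lambda_w}V_w(x)$. Theorems~\ref{t1} and \ref{t2} then hold with the same proofs, taking $M=A_w$ in part (ii). The rest of this note concerns continuous time.
\end{rmk}

\subsection{Optimal Quadratic Certificates in Polynomial Time}

We say that matrices $P_w>0$ \emph{certify} $y=(\eta,\gamma)$, where $\eta\ge0$, if (\ref{lmi}) holds with the constants (\ref{par}). Let $\gamma_1$ be the supremum of $\gamma$ over all certified $y$. Let $L$ be the least integer with $L\ge n$ and $L\ge\|A_w\|_F$ for all $w$, and put $\ut=\min\{1,\min_a\sum_j\tau_{ja}\}$.

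Convexity alone does not give a polynomial algorithm, because nearly optimal matrices might be too ill-conditioned to write down. The next lemma excludes this. It shortens large gaps in the spectrum, a device familiar from diagonal scaling, although here the matrices $P_w$ need not commute.

\begin{lem}\label{l4}
Let $P_w>0$ satisfy (\ref{lmi}), and let $R>1$. There are matrices with $I\le\tilde P_w\le R^{2n|\W|}I$ such that, for all nodes $w$ and all arcs $a:w\to v$,
\begin{gather*}
A_w^T\tilde P_w+\tilde P_wA_w\le-(\lambda_w-2L/R)\tilde P_w,\\
\tilde P_v\le(e^{m_a/2}+\sqrt n/R)^2\tilde P_w .
\end{gather*}
\end{lem}
\begin{IEEEproof}
Write $P_w=O_w\Delta_w^2O_w^T$, with $O_w$ orthogonal and $\Delta_w$ positive diagonal. Let $u_1<\dots<u_k$, $k\le n|\W|$, be the distinct diagonal entries of all the $\Delta_w$ together. Define
\[
g(u_1)=1,\qquad g(u_{i+1})=g(u_i)\min\{u_{i+1}/u_i,R\},
\]
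and put $\tilde P_w=O_wg(\Delta_w)^2O_w^T$. Then $I\le\tilde P_w\le R^{2n|\W|}I$.

The function $\phi(u)=\ln(u/g(u))$ is nondecreasing on this list. We claim that any two listed numbers $u,u'$ satisfy
\begin{equation}\label{ent}
\left|\frac{g(u)}{g(u')}-e^{-|\phi(u)-\phi(u')|}\frac u{u'}\right|\le\frac1R .
\end{equation}
If $\phi(u)\ge\phi(u')$, the two terms are equal. Otherwise $u<u'$, and at least one ratio between them was shortened to $R$. Then the first term is at most $1/R$, and the second is positive and smaller than the first. This proves (\ref{ent}).

Let $\nu$ be the Cauchy probability measure, so that $e^{-|r|}=\int e^{\mathrm itr}d\nu(t)$. The matrices $U_w(t)=e^{\mathrm it\phi(\Delta_w)}$ are diagonal and unitary. Applying (\ref{ent}) entry by entry gives, for any real matrix $X$ and any nodes $v,w$,
\begin{equation}\label{avg}
g(\Delta_v)Xg(\Delta_w)^{-1}=\int U_v\,\Delta_vX\Delta_w^{-1}\,U_w^*\,d\nu+E,
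\end{equation}
where $\|E\|\le\|E\|_F\le\|X\|_F/R$.

First take $v=w$ and $X=O_w^TA_wO_w$. The first inequality in (\ref{lmi}) says that $Y=\Delta_wX\Delta_w^{-1}$ satisfies $Y+Y^*\le-\lambda_wI$. Unitary conjugation and averaging preserve this inequality. So the left side $\tilde Y$ of (\ref{avg}) satisfies $\tilde Y+\tilde Y^T\le(-\lambda_w+2L/R)I$, which is the first assertion.

Next take an arc $a:w\to v$ and $X=O_v^TO_w$, for which $\|X\|_F=\sqrt n$. The second inequality in (\ref{lmi}) says that $\|\Delta_vX\Delta_w^{-1}\|\le e^{m_a/2}$. So the left side of (\ref{avg}) has norm at most $e^{m_a/2}+\sqrt n/R$, which is the second assertion.
\end{IEEEproof}

\begin{thm}(Global Optimization)\label{t3}
There is a deterministic algorithm that takes rational matrices $A_p$, a scheme with rational charges, and a rational $\eps\in(0,1)$, and returns rational $P_w$, $\eta$ and $\gamma$ such that the $P_w$ certify $(\eta,\gamma)$ exactly and
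\[
\gamma\ge\gamma_1-\eps .
\]
Its running time is polynomial in the input length and $\log(1/\eps)$. Both $n$ and $s$ are part of the input.
\end{thm}
\begin{IEEEproof}
\emph{Step 1: Bounds.} Multiplying the first inequality in (\ref{lmi}) on both sides by $P_w^{-1/2}$ and taking traces gives $n\lambda_w\le-2\tr A_w$. Hence $\gamma\le\lambda_w\le2L$. The matrices $P_w=I$ certify $(0,-2L)$, so only certified points with $\gamma\ge-2L$ matter. These satisfy $\eta_j\le4L$, because $\W_j\ne\emptyset$.

For $y=(\eta,\gamma)$ and $\delta\in(0,1]$, put
\[
y^\delta=(\eta+\delta\mathbf 1,\ \gamma-(J+1)\delta).
\]
Then $\|y^\delta-y\|\le(2J+1)\delta$, and (\ref{par}) gives
\begin{equation}\label{shift}
\lambda_w(y^\delta)\le\lambda_w(y)-\delta,\quad m_a(y^\delta)\ge m_a(y)+\ut\delta .
\end{equation}

\emph{Step 2: A convex body.} Set
\begin{gather*}
\delta_0=\frac{\eps}{4(J+1)},\quad R=\Big\lceil\frac{2L}{\ut\delta_0}\Big\rceil,\quad\kappa=R^{2n|\W|},\\
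\mathcal B=[0,4L+1]^J\times[-2L-2J-2,\,2L].
\end{gather*}
The integer $\kappa$ has polynomial length. Let $K$ be the set of $y\in\mathcal B$ certified by matrices with $I\le P_w\le\kappa I$. It is the projection of a compact set, hence compact. It is convex by Theorem~\ref{t2}(ii), since (\ref{par}) is linear and $\#_\theta$ preserves the bounds on $P_w$. It contains the unit ball about $(\mathbf 1,-2L-2J-1)$, because on that ball $\lambda_w\le-2L$ and $m_a\ge0$, so that $P_w=I$ is a certificate.

Let $y$ be certified, with $\gamma\ge-2L$. We have $2L/R\le\delta_0$ and, as $m_a\ge0$,
\[
e^{m_a/2}+\sqrt n/R\le e^{m_a/2}(1+\ut\delta_0/2)\le e^{(m_a+\ut\delta_0)/2}.
\]
By Lemma~\ref{l4} and (\ref{shift}), $y^{\delta_0}\in K$. Therefore
\begin{equation}\label{near}
\max_K\gamma\ge\gamma_1-\eps/4 .
\end{equation}

\emph{Step 3: A test.} Given rational $y\in\mathcal B$ and $\delta\in(0,1]$, we show how to do one of two things in polynomial time: conclude that $y\notin K$, or find rational matrices $I\le P_w\le\kappa I$ that certify $y^\delta$.

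Let $\xi=\ut\delta/2$, and let $\lambda_w,m_a$ be the constants of $y$. Compute rational numbers $\mu_a$ with
\[
\min\{e^{m_a},\kappa\}\le\mu_a\le e^{m_a+\xi}.
\]
If $m_a\ge\lceil\log_2\kappa\rceil$, take $\mu_a=\kappa$. Otherwise $m_a$ is polynomially bounded, and polynomially many terms of the exponential series suffice. Now maximize $z$ subject to
\begin{gather*}
I\le P_w\le\kappa I,\qquad P_v-\mu_aP_w\le-zI,\\
A_w^TP_w+P_wA_w+\lambda_wP_w\le-zI,\qquad z\ge-Z,
\end{gather*}
where $Z=6L+3\max_w|\lambda_w|+5$. These constraints are linear matrix inequalities in $(P,z)$. They imply $z\le\kappa\mu_a$, so the feasible set is bounded. It contains the ball of radius $1/2$ about $P_w=2I$, $z=1-Z$, and membership is decided exactly by symmetric Gaussian elimination. Lemma~\ref{l3} therefore gives a rational feasible point whose value $z$ is within $\xi$ of the maximum.

If $y\in K$, the maximum is nonnegative, since $P_v\le\kappa P_w$ holds automatically. So if $z<-\xi$, we conclude that $y\notin K$. Otherwise, using $P_w\ge I$ and $\mu_a\ge1$, we obtain
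\begin{gather*}
A_w^TP_w+P_wA_w\le-(\lambda_w-\xi)P_w,\\
P_v\le(\mu_a+\xi)P_w\le e^{m_a+2\xi}P_w .
\end{gather*}
By (\ref{shift}), these matrices certify $y^\delta$.

\emph{Step 4: Optimization.} We obtain an oracle for $K$ as follows. If $B(y,\zeta)\not\subseteq\mathcal B$, then $B(y,\zeta)\not\subseteq K$. Otherwise run the test with $\delta=\min\{1,\zeta/(2J+1)\}$. It shows either that $y\notin K$ or that $y^\delta\in K\cap B(y,\zeta)$. By Lemma~\ref{l3} and (\ref{near}), we can thus compute a rational $y\in K$ with $\gamma\ge\gamma_1-\eps/2$.

Finally, run the test on this $y$ with $\delta=\delta_0$. Since $y\in K$, it returns a certificate for $y^{\delta_0}$, whose last coordinate is at least $\gamma_1-3\eps/4$.
\end{IEEEproof}

To minimize dwell times, multiply all charges by $h>0$. The resulting value $\gamma_1(h)$ is nondecreasing in $h$. Put
\[
h_\eps=\inf\{h>0:\gamma_1(h)>\eps\}.
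\]
As $\eps\to0$, this decreases to the infimum of all factors for which quadratic functions prove stability through Theorem~\ref{t1}. For scheme (M), that limit is the infimum of (\ref{obj}).

\begin{cor}\label{c2}
For the inputs of Theorem~\ref{t3}, if $h_\eps<\infty$, then one can compute in polynomial time a factor $h\le h_\eps+\eps$ and a certificate with $\gamma>0$ for that factor.
\end{cor}
\begin{IEEEproof}
By assumption, some certificate has $\lambda_w>\eps$ for all $w$. Lemma~\ref{l4} with $R=\lceil8L/\eps\rceil$ gives matrices $I\le\tilde P_w\le\kappa I$, $\kappa=R^{2n|\W|}$, with rates at least $3\eps/4$. They certify $\eta_j=\eps/(4J)$ and $\gamma=\eps/2$ for the factor $H=4J\lceil\log_2\kappa\rceil/(\eps\ut)$.

Bisect $[0,H]$, using Theorem~\ref{t3} with accuracy $\eps/4$. At $H$ it returns $\gamma>0$. A midpoint $h$ becomes the upper endpoint if the returned $\gamma$ is positive. Otherwise $\gamma_1(h)\le\eps/4$, so $h\le h_\eps$, and $h$ becomes the lower endpoint. When the interval has length at most $\eps$, return its upper endpoint.
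\end{IEEEproof}

\begin{rmk}
The constructions in (\ref{path}) and Lemma~\ref{l4} do not depend on the $A_w$. Hence Theorem~\ref{t3} holds, with the same proof, when the first inequality in (\ref{lmi}) is imposed for a finite list of matrices $A_{p,i}$ in each mode. The output then satisfies Theorem~\ref{t1} for every system (\ref{nl}) with $f_p(x)$ in the convex hull of the vectors $A_{p,i}x$.
\end{rmk}

\subsection{Distance to the True Decay Rate}

For the system (\ref{lin}), let $\rho^*$ be the supremum of the numbers $\rho$ such that, for every $c$, there is $M_c$ with $\|x(t)\|\le M_ce^{-\rho t}\|x(0)\|$ for all solutions with $\sigma\in\Sigma(c)$. Then $|\rho^*|\le L$, and $\rho^*>0$ means exponential stability at a rate independent of the chatter bound.

We use the polynomial lifts known from arbitrary switching \cite{bn,pj}. On the space of forms $F(z)$ of degree $d\geq1$ in $n$ variables, define
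\[
(A^{[d]}F)(z)=\nabla F(z)\cdot A^Tz .
\]
Then $(e^{tA^{[d]}}F)(z)=F(e^{tA^T}z)$. In the monomial basis, $A^{[d]}$ is a matrix of order $\binom{n+d-1}{d}$, and $A^{[1]}=A$. Define $\gamma_d$ in the same way as $\gamma_1$, using the matrices $A_w^{[d]}$.

\begin{thm}(Two-sided Bound)\label{t4}
Suppose that the graph of the scheme is strongly connected and that the $A_w$ have no common invariant subspace other than $\{0\}$ and $\R^n$. Let $\Theta=\max_w(-\tr A_w)$. Then, for all $d\ge1$,
\begin{equation}\label{two}
\frac{\gamma_d}{2d}\le\rho^*\le\frac{\gamma_d+\Theta}{2d+n}.
\end{equation}
In particular, $0\le\rho^*-\gamma_d/(2d)\le nL/d$.
\end{thm}

The proof passes through Lyapunov norms. In \cite{drt}, such norms are built for the ADT from an assumed jump-dependent bound on solutions. We derive the required bound, using a standard connecting property of irreducible families \cite{feng}. We then integrate over dual balls, as is done to approximate norms by polynomials in \cite{adh}.

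\begin{IEEEproof}
If $x(t)$ solves (\ref{lin}), then $F_{x(t)}(z)=(x(t)^Tz)^d$ solves the lifted system. Any norm of $F_x$ is comparable to $\|x\|^d$. So (\ref{est}), applied to the lifted system, gives the left inequality in (\ref{two}). For the right inequality, fix $\rho<\rho^*$.

\emph{Step 1: Connecting paths.} A path $\pi$ is a walk $w_0\to\dots\to w_l$, $l\ge0$, with durations $t_0,\dots,t_l\ge0$. It has a balance vector $D(\pi)\in\R^J$, as in Definition~\ref{d2}, and a matrix
\[
\Psi(\pi)=e^{t_l(A_{w_l}+\rho I)}\cdots e^{t_0(A_{w_0}+\rho I)}.
\]
When two paths are joined at a common node, balances add and matrices multiply. Fix a node, and call the paths that start and end there loops. Call a loop proper if all its durations are positive.

By strong connectivity, the matrices of loops form a semigroup containing every $e^{t(A_w+\rho I)}$, $t\ge0$. If $X,Y$ are nonzero $n\times n$ matrices, the ranges of $\Psi(\chi)Y$ over all loops $\chi$ therefore span a nonzero common invariant subspace, which is $\R^n$. So $X\Psi(\chi)Y\ne0$ for some loop $\chi$, which can be taken proper by continuity. By compactness of the set $\|X\|=\|Y\|=1$, there are a finite set $\mathcal F$ of proper loops and $b>0$ with
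\begin{equation}\label{qm}
\max_{\chi\in\mathcal F}\|X\Psi(\chi)Y\|\ge e^{-b}\|X\|\|Y\|\quad\text{for all }X,Y.
\end{equation}
Increase $b$ so that $D(\chi)\ge-b\mathbf 1$ for all $\chi\in\mathcal F$.

\emph{Step 2: Multipliers.} For proper loops $\pi$, put
\[
S(\pi)=\big(\ln\|\Psi(\pi)\|-b,\ D(\pi)-b\mathbf 1\big)\in\R^{1+J}.
\]
We claim that the convex hull of these vectors misses the open positive orthant. Otherwise, by taking rational weights and repeating loops, we find $\pi_1,\dots,\pi_k$ such that every entry of $\sum_iS(\pi_i)$ is positive. Traverse this list cyclically forever. Before each $\pi_i$, insert a member of $\mathcal F$ given by (\ref{qm}), with $X=\Psi(\pi_i)$ and $Y$ the product so far.

This defines a run, since only finitely many proper loops are used. Each round has nonnegative balances and a bounded number of jumps. Any interval consists of whole rounds and at most two partial ones, so the signal lies in some $\Sigma(c)$. But each round increases $\ln\|\Psi\|$ by at least the first entry of $\sum_iS(\pi_i)$. This contradicts $\rho<\rho^*$ and proves the claim.

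By separation, there is a nonzero vector $(\eta_0,\eta)\ge0$ whose inner product with every $S(\pi)$ is nonpositive. A loop that stays long enough at every node has $D_j>b$ for all $j$. Hence $\eta_0>0$, and we normalize to $\eta_0=1$. Thus $e^{\eta^TD(\pi)}\|\Psi(\pi)\|$ is bounded over proper loops, and by continuity over all loops. Any path extends to a loop by at most $2|\W|$ arcs with zero durations. This leaves $\Psi$ unchanged and changes $D$ by a bounded amount. So the same quantity is bounded over all paths.

\emph{Step 3: Norms.} By Step 2,
\[
|x|_w=\sup\{e^{\eta^TD(\pi)}\|\Psi(\pi)x\|:\pi\text{ starts at }w\}
\]
is finite. It is a norm, since $|x|_w\ge\|x\|$. Let $(\lambda,m)$ be given by (\ref{par}) with $\gamma=\rho$. Prefixing a path by a stay of length $t$ at $w$, or by an arc $a:w\to v$, gives
\[
|e^{tA_w}x|_w\le e^{-\lambda_wt}|x|_w,\qquad|x|_v\le e^{m_a}|x|_w .
\]
The dual balls $C_w=\{z:z^Tx\le|x|_w\text{ for all }x\}$ therefore satisfy $e^{tA_w^T}C_w\subseteq e^{-\lambda_wt}C_w$ and $C_v\subseteq e^{m_a}C_w$.

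\emph{Step 4: Quadratic forms.} The quadratic form $Q_w(F)=\int_{C_w}F(z)^2dz$ is positive definite on the forms of degree $d$. Dilating the domain by $r>0$ multiplies this integral by $r^{2d+n}$. Hence $Q_v\le e^{(2d+n)m_a}Q_w$, and a change of variables gives
\begin{align*}
Q_w(e^{tA_w^{[d]}}F)&=e^{-t\tr A_w}\int_{e^{tA_w^T}C_w}F(z)^2dz\\
&\le e^{(\Theta-(2d+n)\lambda_w)t}Q_w(F).
\end{align*}
So the $Q_w$ certify $\big((2d+n)\eta,\ (2d+n)\rho-\Theta\big)$ for the lifted system. Letting $\rho\to\rho^*$ proves (\ref{two}). Finally, $\rho^*-\gamma_d/(2d)\le(\Theta-n\rho^*)/(2d)\le nL/d$.
\end{IEEEproof}

\begin{cor}\label{c3}
Under the assumptions of Theorem~\ref{t4}, $\rho^*>0$ if and only if $\gamma_d>0$ for some $d$. For fixed $n$ and rational data, $\rho^*$ can be computed to within $\eps$ in time polynomial in the input length and $L/\eps$, for any number of modes.
\end{cor}
\begin{IEEEproof}
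The first statement follows from the error bound in Theorem~\ref{t4}. For the second, apply Theorem~\ref{t3} to the lift with $d=\lceil2nL/\eps\rceil$, whose order is at most $(d+1)^{n-1}$, and divide the result by $2d$.
\end{IEEEproof}

\section{NUMERICAL EXAMPLE}

We give a family of planar systems for which Theorem~\ref{t1} improves on the SBASDT thresholds of Lemma~\ref{l1} by an unbounded factor. All computations can be checked by hand. For a positive integer $k$, let $\delta=5/k$ and
\begin{gather*}
A_1=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}-\delta I,\quad
A_2=\begin{bmatrix}0&-1\\1&-1\end{bmatrix}-\delta I,\\
A_3=G-\delta I,\qquad G=\begin{bmatrix}2&-5\\1&-2\end{bmatrix}.
\end{gather*}
The three subsystems are Hurwitz, and $G^2=-I$. Table~\ref{tab} lists dwell times and a certificate for scheme (S) with $\gamma=2\delta$.

\begin{table}[!t]\centering
\caption{Dwell times and certificate for the example}\label{tab}
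\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c||c|c|c|}
\hline
Sequence $p|q$ & $\tau^+_{p|q}$ & $\eta_{p|q}$ & $P_{(q,p)}$\\\hline
$1|2$, $2|1$ & $\delta$ & $0$ & $I$\\\hline
$3|1$, $3|2$ & $\delta$ & $0$ & $\bar P=\frac16\left[\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right]$\\\hline
$1|3$ & $5$ & $1$ & $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$\\\hline
$2|3$ & $5$ & $1$ & $\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$\\\hline
\end{tabular}
\end{table}

For $p=1,2$, direct multiplication gives
\begin{gather*}
A_p^T+A_p\le-2\delta I,\qquad A_3^T\bar P+\bar PA_3=-2\delta\bar P,\\
A_p^TP_{(3,p)}+P_{(3,p)}A_p=-(1+2\delta)P_{(3,p)}.
\end{gather*}
The jump inequalities follow from
\[
\tfrac1{36}I\le\bar P\le I\le P_{(3,p)}\le3I,\qquad108<e^5 .
\]
By Theorem~\ref{t1}, the system decays at rate $\delta$ under these dwell times, for every chatter bound. This rate is exact, because $A_3$ has eigenvalues $-\delta\pm\mathrm i$.

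Now fix any $h\ge1$. We show that, for large $k$, no functions $V_p$ as in Lemma~\ref{l1}, quadratic or not, satisfy $\ln\mu_{p|q}/\lambda_p\le h\tau^+_{p|q}$ for all $p\neq q$. If they did, Theorem~\ref{t1} would apply to scheme (M) with charges $h\tau^+_{p|q}$, $\eta_p=\lambda_p$ and $\gamma=0$. All solutions for signals in its classes $\Sigma(c)$ would then be bounded.

Consider the periodic signal that visits the pair of modes $1,2$ a total of $k$ times, each visit lasting $2h\delta$, and then stays in mode $3$ for time $\pi/2$. In one period, modes $1$ and $2$ each run for time $10h$, against charges $5h+(k-1)h\delta<10h$ and $5h$. Mode $3$ is charged $h\delta$, which is at most $\pi/2$ for large $k$. So the signal belongs to some $\Sigma(c)$ of scheme (M). By the Lie product formula, its transition matrix over one period satisfies
\[
e^{\pi A_3/2}\big(e^{2h\delta A_2}e^{2h\delta A_1}\big)^k\longrightarrow G\diag(1,e^{-20h})
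\]
as $k\to\infty$. The characteristic polynomial of the limit takes the value $3e^{-20h}-1<0$ at $1$. For large $k$, the transition matrix therefore has a real eigenvalue greater than one, and some solution is unbounded. This is a contradiction.

\section{CONCLUSION}

The sequence-based stability theorem has been extended to Lyapunov functions and rates that depend on the switching sequence, and its feasible constants have been shown to form a convex set. For continuous-time linear systems with rational data, a nearly optimal quadratic certificate can be computed in polynomial time, without choosing any constant beforehand. For irreducible systems on strongly connected schemes, the lifted certificates approach the true decay rate with error $O(1/d)$. These results concern given subsystems. The joint design of feedback gains and dwell times is not covered, because the interpolation in Theorem~\ref{t2} requires both certificates to refer to the same closed loop.

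\end{document}
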